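# Asymptotic Parameter Margin of Smooth Time-Invariant Output Feedback for a Nonlinear Kuramoto–Sivashinsky Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately the anti-diffusion coefficient $\lambda$ of a nonlinear Kuramoto–Sivashinsky equation must be known for local exponential stabilization by boundary control and Neumann measurement. We consider the three actuation/sensing schemes of Lhachemi and all smooth time-invariant controllers of finite but unrestricted order. For the two single-input single-output schemes, no such controller tolerates an uncertainty on $\lambda$ larger than $e^{-(\kappa-o(1))\sqrt\lambda}$ as $\lambda\to+\infty$, where $\kappa\approx1.062$ is explicit. The exponent is sharp. Lhachemi's observer-based controller attains it with an explicit pole placement and a large enough order, provided the distance from $\lambda$ to the critical set is at least $e^{-o(\sqrt\lambda)}$. With two inputs and two outputs, the margin remains exponentially small for every fixed location of the second sensor, but we do not determine its exact exponent.

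**Index Terms.** Kuramoto–Sivashinsky PDE, output feedback, parametric uncertainty, fundamental limitations.

## I. Introduction

This work deals with the robustness of output feedback for the Kuramoto–Sivashinsky equation (KSE). The anti-diffusion coefficient $\lambda$ of this equation produces about $\sqrt\lambda/\pi$ unstable modes. Boundary stabilization has been obtained by pole placement [1], Fredholm transformations [2], [3], and finite-dimensional observers [4]. Using an architecture due to Sakawa [5], Lhachemi [6] locally stabilized the nonlinear KSE from Neumann measurements. One input and one output suffice outside a discrete set $\Lambda$, and two of each suffice for every $\lambda>0$. These controllers do not use the coefficient of the nonlinearity, but they are built from the exact value of $\lambda$. We ask how far this requirement can be relaxed.

Positive robustness margins are known for particular designs, such as reduced-order controllers of parabolic systems [7] and approximated Fredholm gains for the KSE [3]. In the other direction, Karafyllis and Krstic [8] bounded the disturbance attenuation achievable by boundary feedback for reaction-diffusion equations. Lauga and Bewley [9] observed numerically that a Ginzburg–Landau model becomes increasingly hard to stabilize as its instability grows. For rational plants, the optimal gain margin is known [10] and the achievable delay margin has been bounded [11]. Those results do not apply here, because $\lambda$ moves the poles and the zeros of the plant. We are not aware of an earlier sharp estimate of the best margin with respect to $\lambda$.

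This paper determines the exponential rate of this margin for the two single-input single-output schemes of [6]. Over all smooth finite-dimensional time-invariant controllers, the margin is at most $e^{-(\kappa-o(1))\sqrt\lambda}$ as $\lambda\to+\infty$, where

$$\kappa=\sqrt{\frac{\sqrt2-1}{2}}+\frac1\pi\int_0^1\log\frac{1+4x^2-4x^4}{(1-2x^2)^2}\,\mathrm dx\approx1.062 .$$

The controller of [6], suitably tuned, reaches this exponent whenever $\operatorname{dist}(\lambda,\Lambda)\ge e^{-o(\sqrt\lambda)}$. The upper bound builds on the classical use of Poisson integrals and subharmonicity in feedback theory [12], [13], and requires two further steps. The first turns stability on a real parameter interval into a bound on the controller, although no performance bound is assumed. The second rules out cancellations among the interpolation constraints imposed by the unstable modes.

Section II treats the schemes with one input and one output. Section III shows that a second input and a second sensor at a fixed location still leave an exponentially small margin. Section IV evaluates the constants, and Section V concludes.

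**Notation.** We write $\mathbb C_+=\{\operatorname{Re}s>0\}$ and $\ell=\sqrt\lambda$. Square roots are principal. The Poisson integral in $\mathbb C_+$ of the restriction of $h$ to $\mathrm i\mathbb R$ is denoted by $\mathcal Ph$. The positive constants $c,C$ may change from line to line and depend neither on $\lambda$ nor on the controller.

## II. Parameter margin with one input and one output

### A. Problem description and preliminary spectral reduction

Fix $\mu\in\mathbb R$ and $\xi\in[0,1)$. For $\lambda>0$, $t>0$ and $x\in(0,1)$, consider

$$\begin{aligned}&z_t+z_{xxxx}+\lambda z_{xx}+\mu zz_x=0,\qquad z(0,\cdot)=z_0,\\&z(t,0)=u_1(t),\quad z_{xx}(t,0)=u_2(t),\quad z(t,1)=z_{xx}(t,1)=0,\\&y_1(t)=z_x(t,1),\quad y_2(t)=z_x(t,\xi).\end{aligned}\tag{1}$$

In *scheme* $i\in\{1,2\}$, the input is $u=u_i$, the other input is zero, and $y=y_1$. In *scheme* 3, $u=(u_1,u_2)$ and $y=(y_1,y_2)$. These are the settings of Theorems 1, 2 and 3 of [6].

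The operator $\mathcal A=-\partial_x^4-\lambda\partial_x^2$, with the homogeneous boundary conditions, has eigenfunctions $\phi_n=\sqrt2\sin(n\pi\cdot)$ and eigenvalues $\sigma_n=n^2\pi^2(\lambda-n^2\pi^2)\le\lambda^2/4$. We set

$$\Lambda=\{(n^2+n'^2)\pi^2:\ n,n'\in\mathbb Z,\ 0\le n<n'\},\qquad\varpi=\min(1,\operatorname{dist}(\lambda,\Lambda)).$$

A *controller* is a system

$$\dot\eta=f(\eta,y),\qquad u=g(\eta),\qquad\eta\in\mathbb R^{n_c},\tag{2}$$

where $n_c$ is arbitrary and $f,g$ are $C^2$ near the origin and vanish there. Following [6], it *stabilizes at* $\lambda$ if there exist $M,\delta>0$ such that

$$\|z(t,\cdot)\|_{H^2}^2+\|\eta(t)\|^2\le Me^{-2\delta t}\|z_0\|_{H^2}^2,\qquad t\ge0,\tag{3}$$

whenever $\eta(0)=0$ and $z_0\in D(\mathcal A)$ is small enough in $H^2$-norm. No uniformity in $\lambda$ is required.

The *margin* $\varepsilon_i(\lambda)$ of scheme $i$ is the supremum of the $\varepsilon\in(0,\lambda)$ for which one controller stabilizes at every point of $[\lambda-\varepsilon,\lambda+\varepsilon]$. It is zero if there is no such $\varepsilon$.

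For $\operatorname{Re}s\ge0$, define

$$p=\sqrt{\lambda+2\sqrt s},\quad q=\sqrt{\lambda-2\sqrt s},\quad a=\frac{p-q}2,\quad b=\frac{p+q}2 .$$

Then $a^2+b^2=\lambda$, $ab=\sqrt s$ and $b^2-a^2=pq$. With $S_v=(\sin v)/v$ and $d=1-\xi$, let

$$\begin{aligned}D_0&=S_aS_b=\prod_{n\ge1}\frac{s-\sigma_n}{n^4\pi^4},&D_3&=\frac{b^2S_b\cos(da)-a^2S_a\cos(db)}{b^2-a^2},\\D_1&=\frac{b^2S_b-a^2S_a}{b^2-a^2},&D_4&=\frac{S_b\cos(da)-S_a\cos(db)}{b^2-a^2},\\D_2&=\frac{S_b-S_a}{b^2-a^2},&D_5&=\frac{\cos(da)-\cos(db)}{b^2-a^2}.\end{aligned}\tag{4}$$

These functions are entire and symmetric in $(a^2,b^2)$, hence entire in $(s,\lambda)$. Let $\mathcal I=\{0,i\}$ for scheme $i\in\{1,2\}$, and $\mathcal I=\{0,\dots,5\}$ for scheme 3.

**Lemma 1.** *(a) If one controller stabilizes at every point of an interval $I$, there exist polynomials $k_j$, independent of $\lambda$, such that*

$$\Delta(s,\lambda):=\sum_{j\in\mathcal I}k_j(s)D_j(s,\lambda)\ne0\qquad\text{on }\mathbb C_+\times I.\tag{5}$$

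*(b) In scheme $i\in\{1,2\}$, the transfer function of the linearized plant is $H=-D_i/D_0$. A linear controller (2) with characteristic polynomial $k_0$ and transfer function $k_i/k_0$ stabilizes at $\lambda$ if $\Delta(\cdot,\lambda)$ has no zero in $\overline{\mathbb C_+}$.*

**Proof.** As in [6], put $w=z+\mathfrak b_1u_1+\mathfrak b_2u_2$, with $\mathfrak b_1=x-1$ and $\mathfrak b_2=x(1-x)^3/6$. The closed loop becomes a semilinear equation for $(w,\eta)$ in $L^2\times\mathbb R^{n_c}$. Its principal part is $\operatorname{diag}(\mathcal A,0)$, and the other terms are $C^1$ near the origin of $(H^2\cap H_0^1)\times\mathbb R^{n_c}$. The linearization therefore generates an analytic semigroup and has compact resolvent.

If it has no eigenvalue in $\overline{\mathbb C_+}$, then (3) follows from the principle of linearized stability [14, Thm. 5.1.1]. Conversely, (3) passes to the linearization, because solutions are differentiable with respect to their initial data [14, Thm. 3.4.4].

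Assume (3), and let $(A_c,B_c,C_c)$ be the linearized controller. Since $\eta(0)=0$, we may restrict it to its controllable subspace. Suppose that the closed loop then has an eigenvalue $s\in\overline{\mathbb C_+}$. By (3), an associated left eigenvector vanishes at every $(z_0,0)$, so it has the form $(w,\eta)\mapsto\psi\eta$. The output takes arbitrary values when $\eta=0$. Hence $\psi B_c=0$ and $\psi A_c=s\psi$, which contradicts controllability.

It remains to compute the eigenvalues. The solutions of $\varphi''''+\lambda\varphi''+s\varphi=0$ with $\varphi(1)=\varphi''(1)=0$ are parametrized by $(\varphi'(1),\varphi'''(1))$. Let $M_u$ and $M_y$ map this vector to $(u_1,u_2)$ and $(y_1,y_2)$. Padding $B_c,C_c$ with zeros for unused channels, the eigenvalues are the zeros of

$$\det\begin{bmatrix}M_u&-C_c\\-B_cM_y&s-A_c\end{bmatrix}.$$

For $v\in\{a,b\}$, the solution $\sin(v(1-x))/v$ gives $(u_1,u_2,y_1,y_2)=(S_v,-v^2S_v,-1,-\cos(dv))$. The change to this basis has determinant $\pm(b^2-a^2)$. Thus the $2\times2$ minors of the stacked matrix $\operatorname{col}(M_u,M_y)$ are the $\pm D_j$. Expanding along the first two columns proves (a). The same basis gives $H=-D_i/D_0$, and in case (b) the determinant equals $\pm D_0(k_0-k_iH)=\pm\Delta$. ∎

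We measure frequencies by $\zeta=4s/\lambda^2$. Define

$$h_p=\Big|\operatorname{Im}\sqrt{1+\sqrt\zeta}\Big|,\quad h_q=\Big|\operatorname{Im}\sqrt{1-\sqrt\zeta}\Big|,\quad h_a=\frac{h_q+h_p}2,\quad h_b=\frac{h_q-h_p}2 .$$

We have $h_q\ge h_p$ and $\operatorname{Im}p\cdot\operatorname{Im}q\le0$, so $|\operatorname{Im}v|=\ell h_v(\zeta)$ for $v=p,q,a,b$. From (4) and the identities

$$D_1=\int_0^1\cos(ax)\cos(b(1-x))\,\mathrm dx,\qquad D_2=-\int_0^1\frac{\sin(ax)\sin(b(1-x))}{ab}\,\mathrm dx,$$

we obtain

$$|D_0|\le e^{\ell h_q},\qquad|D_1|,|D_2|\le e^{\ell h_a}\qquad\text{on }\overline{\mathbb C_+}.\tag{6}$$

Replacing $\lambda$ by a complex $\lambda'$ with $|\lambda'-\lambda|\le1$ changes $p$ and $q$ by at most 1, up to sign. Hence (6) also holds for $D_j(s,\lambda')$, with an extra factor $e$.

**Lemma 2.** *Let $V_a=\mathcal Ph_a$, $V_q=\mathcal Ph_q$ and $V=V_a+V_q$. Then*

$$V_a=\operatorname{Re}\sqrt{\frac{\sqrt{1+\zeta}-1}2},\qquad V_q-h_q=\frac1\pi\int_0^1\log\left|\frac{\zeta+4x^2(1-x^2)}{\zeta-4x^2(1-x^2)}\right|\mathrm dx.\tag{7}$$

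*Both $V_a$ and $V_q$ have positive derivative on $(0,\infty)$, and $V(1)=\kappa$. The function $V_q-h_q$ is continuous on $\overline{\mathbb C_+}$ and vanishes on $\mathrm i\mathbb R$ and at infinity.*

**Proof.** A harmonic function that is continuous on $\overline{\mathbb C_+}$ and $O(1+|\zeta|^{1/4})$ is the Poisson integral of its boundary values. Since $a^2=\lambda(1-\sqrt{1-\zeta})/2$, this gives the first formula.

Next, apply $\int_0^\infty\log|1-v^2/x^2|\,\mathrm dx=\pi|\operatorname{Im}v|$ to $v=a/\ell$ and $v=b/\ell$:

$$h_q=\frac1\pi\int_0^\infty\log\frac{|\zeta-4x^2(1-x^2)|}{4x^4}\,\mathrm dx .$$

Adding the integral in (7) replaces the numerator by $\big|\zeta+4x^2|1-x^2|\big|$. The sum is harmonic, agrees with $h_q$ on $\mathrm i\mathbb R$, and has the required growth. It therefore equals $V_q$. The other claims follow from these formulas. ∎

### B. Control strategy and guaranteed margin

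Fix $i\in\{1,2\}$ and a nominal value $\lambda\notin\Lambda$. Let $c_n=\phi_n'(1)$ and $\mathfrak b_{i,n}=\langle\mathfrak b_i,\phi_n\rangle$. Let $\beta_n=-\sqrt2n\pi(\lambda-n^2\pi^2)$ if $i=1$, and $\beta_n=-\sqrt2n\pi$ if $i=2$. For integers $N>N_0$, the controller of [6] is

$$\begin{aligned}\dot{\hat z}_n&=\sigma_n\hat z_n+\beta_nu-L_n(\hat y-y),\qquad1\le n\le N,\\\hat y&=\sum_{n\le N}c_n(\hat z_n+\mathfrak b_{i,n}u)-\mathfrak b_i'(1)u,\qquad u=\sum_{n\le N_0}K_n\hat z_n,\end{aligned}\tag{8}$$

with $L_n=0$ for $n>N_0$. For $n\le N_0$, form $A_0=\operatorname{diag}(\sigma_n)$, the columns $\mathfrak B_0=(\beta_n)$ and $L=(L_n)$, and the rows $C_0=(c_n)$ and $K=(K_n)$.

Since $\lambda\notin\Lambda$, the $\sigma_n$ are distinct and $c_n\beta_n\ne0$. We can thus place the eigenvalues of $A_0+\mathfrak B_0K$ at $-|\sigma_n|$ and those of $A_0-LC_0$ at $-\tau(n)$, for $1\le n\le N_0$. Here $\tau$ is the increasing function

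$$\tau(t)=\begin{cases}\pi^2t^2(\lambda-\pi^2t^2),&0\le\pi t\le\sqrt{\lambda/2},\\(2\pi^2t^2-\lambda/2)^2,&\pi t\ge\sqrt{\lambda/2}.\end{cases}$$

This choice is inspired by loop transfer recovery [15]: the observer poles imitate the mirror images of the plant zeros. Finally, we take $N_0$ so large that

$$\sigma_n<0\ \text{ for }n>N_0,\qquad\prod_{n>N_0}\Big(1+\frac{\lambda^2}{4|\sigma_n|}\Big)\le2.\tag{9}$$

**Theorem 1.** *There is an absolute constant $C_*$ with the following property. Let $i\in\{1,2\}$, $\lambda\ge C_*$ and $\lambda\notin\Lambda$, and select $N_0,K,L$ as above. For $N$ large enough, the controller (8) stabilizes at every $\lambda'$ such that*

$$|\lambda'-\lambda|\le\varpi^5\lambda^{-C_*}e^{-\kappa\sqrt\lambda}.$$

**Proof.** We write $D_j=D_j(\cdot,\lambda)$ and $\tilde D_j=D_j(\cdot,\lambda')$.

*Step 1: the characteristic function.* The model used by the observer is

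$$H_N=\sum_{n\le N}c_n\Big(\frac{\beta_n}{s-\sigma_n}+\mathfrak b_{i,n}\Big)-\mathfrak b_i'(1),$$

and the sine expansion of $w$ gives $H=H_\infty$. The sequences $\mathfrak b_{i,n}$ and $\beta_n-\sigma_n\mathfrak b_{i,n}=\langle\mathfrak b_i''''+\lambda\mathfrak b_i'',\phi_n\rangle$ are bounded. Hence, for some $C_\lambda$ depending on $\lambda$,

$$|H-H_N|\le C_\lambda(1+|s|)N^{-2}\qquad\text{on }\overline{\mathbb C_+}.\tag{10}$$

Let $\chi,\chi_K,\chi_L$ be the characteristic polynomials of $A_0$, $A_0+\mathfrak B_0K$ and $A_0-LC_0$. Let $\chi_1=\prod_{N_0<n\le N}(s-\sigma_n)$. The polynomial $\nu=\chi_LK(s-A_0+LC_0)^{-1}L$ has degree less than $N_0$.

With $u$ and $y$ as independent inputs, the observer has characteristic polynomial $\chi_1\chi_L$, and

$$(\hat z_n)_{n\le N_0}=(s-A_0)^{-1}\mathfrak B_0u+(s-A_0+LC_0)^{-1}L(y-H_Nu).$$

Closing the loop on $u$ gives $k_0=\chi_1(\chi_K\chi_L/\chi+\nu H_N)$ and $k_i=\chi_1\nu$. Set

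$$B=\frac\chi{\chi_K}=\prod_{\sigma_n>0}\frac{s-\sigma_n}{s+\sigma_n},\qquad T=\frac{\nu B}{\chi_L}.$$

The entire function $\chi_1\chi_K\chi_LD_0/\chi$ has no zero in $\overline{\mathbb C_+}$. Dividing $\Delta(\cdot,\lambda')$ by it yields

$$F_N=(1+TH_N)\frac{\tilde D_0}{D_0}+\frac{T\tilde D_i}{D_0},$$

which is holomorphic on $\overline{\mathbb C_+}$. It is also bounded there. Indeed, at infinity $T=O(1/|s|)$, $\tilde D_0/D_0\to1$ by (4), and $\tilde D_i/\tilde D_0=O(|s|)$ by (10) applied at $\lambda'$. By Lemma 1 and the maximum principle, it suffices to prove $|F_N-1|\le1/2$ on $\mathrm i\mathbb R$.

*Step 2: a bound on $T$.* We use the identity

$$\ell\sqrt{\frac{\sqrt{1+\zeta}-1}2}=\int_0^\infty\log\Big(1+\frac s{\tau(t)}\Big)\mathrm dt.\tag{11}$$

Both sides are holomorphic off $(-\infty,0]$, vanish at $0$, are $O(|s|^{1/4})$ at infinity, and jump by $2\pi\mathrm it$ across the cut at $s=-\tau(t)$. Their difference is therefore entire, and zero by Liouville's theorem.

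Define

$$\Pi(s)=\prod_{n\le N_0}\Big(1+\frac s{\tau(n)}\Big)\prod_{n>N_0}\Big(1+\frac s{|\sigma_n|}\Big),$$

which is a constant multiple of $\chi_LD_0/\chi$. For $\operatorname{Re}s\ge0$, the quantity $\log|1+s/\tau(t)|$ is nonnegative and nonincreasing in $t$. Its integral over $[0,1]$ is at most $2+\log(1+|s|)$, because $\tau(t)\ge t^2$ there. Moreover, $|\sigma_n|\le\tau(n)$ for $n>N_0$. Comparing sums with (11) and using (9), we get

$$|\Pi|\ge\frac{e^{\ell h_a-2}}{1+|s|}\ \text{ on }\mathrm i\mathbb R,\qquad\Pi\le2e^{\ell V_a(1)}\ \text{ on }[0,\lambda^2/4].\tag{12}$$

Since $k_0$ is a polynomial, its apparent poles at $\sigma_1,\dots,\sigma_{N_0}$ cancel. This means that $\nu(\sigma_n)=0$ if $\sigma_n<0$, and $(TH)(\sigma_n)=-1$ if $\sigma_n>0$. The function $T\Pi/(BD_0)$ is a constant multiple of $\nu/\chi$, hence

$$\frac{T\Pi}{BD_0}=\sum_{\sigma_n>0}\frac{\Pi(\sigma_n)}{B'(\sigma_n)D_i(\sigma_n)(s-\sigma_n)}.\tag{13}$$

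By (6) and the Phragmén–Lindelöf principle, $|D_0/B|\le e^{\ell V_q}$ in $\mathbb C_+$. Thus $|B'(\sigma_n)|\ge e^{-\ell V_q(1)}|\partial_sD_0(\sigma_n)|$. At $s=\sigma_n>0$, with $\omega^2=\lambda-n^2\pi^2$, formula (4) gives

$$D_2=\frac{\sin\omega}{\omega(\omega^2-n^2\pi^2)},\qquad D_1=\omega^2D_2,\qquad\partial_sD_0=\frac{(-1)^nD_2}{2n^2\pi^2},$$

understood by continuity if $\omega=n\pi$. We have $|\omega^2-n'^2\pi^2|\ge\varpi$ for every integer $n'\ge0$ other than $n$. Hence $|D_2|\ge c\varpi\lambda^{-2}$ and $|D_i\,\partial_sD_0|\ge\varpi^3\lambda^{-C}$ at this point.

On $\mathrm i\mathbb R$, we have $|B|=1$ and $|s-\sigma_n|\ge\varpi(1+|s|)/2$. So (12) and (13) yield

$$|T/D_0|\le\varpi^{-4}\lambda^Ce^{\kappa\ell-\ell h_a}\qquad\text{on }\mathrm i\mathbb R.\tag{14}$$

*Step 3: the perturbation.* Let $\varepsilon=|\lambda'-\lambda|$ and $s\in\mathrm i\mathbb R$. The product in (4) and the bound $\sum_n|\lambda-n^2\pi^2|^{-1}\le C/\varpi$ give $|\tilde D_0/D_0-1|\le C\varepsilon/\varpi$. Cauchy's estimate and (6) give $|\tilde D_i-D_i|\le C\varepsilon e^{\ell h_a}$. Since

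$$F_\infty=\frac{\tilde D_0}{D_0}+\frac T{D_0}\Big(\tilde D_i-D_i\frac{\tilde D_0}{D_0}\Big),$$

we deduce from (14) that $|F_\infty-1|\le\varepsilon\varpi^{-5}\lambda^Ce^{\kappa\ell}$. This is at most $1/4$ if $C_*$ is large enough. Finally, (10) shows that $F_N\to F_\infty$ uniformly in $s\in\mathrm i\mathbb R$ and in $\lambda'$. ∎

### C. A constraint on every robust controller

We now turn to arbitrary controllers and treat the three schemes together. Set

$$h_0=h_q,\qquad h_1=h_2=h_a,\qquad h_3=h_4=h_a+dh_b,\qquad h_5=dh_a.$$

If $\xi=0$, we replace $(D_3,D_4)$ by $(D_3+\sqrt sD_4,\ D_3-\sqrt sD_4)=(S_q,S_p)$ and $(h_3,h_4)$ by $(h_q,h_p)$. The coefficients in (5) remain holomorphic in $\mathbb C_+$.

In all cases, for $\zeta$ in a compact subset of $\mathbb C_+$ and $\lambda$ large, (4) gives

$$|D_j(s,\lambda')|\le\ell^Ce^{\ell h_j(\zeta)},\qquad\lambda'\in\mathbb C,\ |\lambda'-\lambda|\le1.\tag{15}$$

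Near $q=0$, the denominator $pq$ is handled by the maximum principle in $\lambda'$.

**Lemma 3.** *Fix a scheme and $\theta>0$, and let $m$ be the cardinality of $\mathcal I$. Consider a sequence of compact intervals $I$ with $\min I\to+\infty$ and length $|I|=e^{-\theta\sqrt{\min I}}$, each satisfying (5) for some holomorphic $k_j$. One can select $\lambda\in I$ so that the holomorphic functions $X_j=k_j/\Delta(\cdot,\lambda)$ satisfy*

$$\sum_{j\in\mathcal I}X_jD_j(\cdot,\lambda)=1,\qquad|X_j|\le e^{\ell[(m-1)\theta-\mathcal Ph_j(\zeta)+o(1)]},\tag{16}$$

*locally uniformly for $\zeta\in\mathbb C_+$.*

**Proof.** Let $s_0=(\min I)^2/4$, and let $\lambda$ maximize $|\Delta(s_0,\cdot)|$ on $I$. The constants below may depend on the compact set in which $\zeta$ varies.

*Step 1: the Wronskian.* Let $W=\det[\partial_\lambda^nD_j(s,\lambda)]_{0\le n<m,\,j\in\mathcal I}$, with derivatives taken at fixed $s$. For $\zeta$ in the open first quadrant, $\operatorname{Im}a>-\operatorname{Im}b>0$. Up to nonzero constants and powers of $\sqrt s$, the leading terms of $D_0,\dots,D_5$ are

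$$e^{\mathrm i(b-a)},\quad\frac{ae^{-\mathrm ia}}{pq},\quad\frac{be^{-\mathrm ia}}{pq},\quad\frac{ae^{\mathrm i(db-a)}}{pq},\quad\frac{be^{\mathrm i(db-a)}}{pq},\quad\frac{e^{-\mathrm ida}}{pq}.$$

If $\xi=0$, those of $D_3,D_4$ are instead $e^{\mathrm i(b-a)}/q$ and $e^{-\mathrm i(a+b)}/p$. The relative errors are $O(e^{-c\ell})$ on $|\lambda'-\lambda|\le1$, and so are their derivatives at $\lambda$.

At fixed $s$, use $a$ as the variable, with $b=\sqrt s/a$. Exponentials of rational functions with pairwise nonconstant differences are linearly independent over $\mathbb C(a)$. The terms that share an exponential have prefactors proportional to $\{a,b\}$, $\{a,b,1\}$ or $\{1,1/q\}$, and each of these sets is linearly independent. So the leading terms are linearly independent.

By homogeneity, their Wronskian is the product of the exponentials and a nonzero Laurent polynomial in $\ell$, whose coefficients are holomorphic in $\zeta$. Off the zeros of its leading coefficient, we obtain $\ell^{-1}\log|W|\to\sum_jh_j$. By conjugation, this holds almost everywhere in $\mathbb C_+$.

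The functions $\ell^{-1}\log|W|$ are subharmonic and, by (15), locally uniformly bounded above. Any such sequence either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [16, Thm. 4.1.9]. Applying this to every subsequence, we find that

$$\Xi:=\log\ell+\Big(\ell\sum_jh_j-\log|W|\Big)^+\quad\text{satisfies}\quad\Xi/\ell\to0\ \text{ in }L^1_{\rm loc}(\mathbb C_+).\tag{17}$$

*Step 2: dependence on the parameter.* Fix $\zeta$ with $W\ne0$. Put $\varphi=\Delta(s,\cdot)$ and $\|k\|=\max_j|k_j(s)|e^{\ell h_j}$. By (15) and Cramer's rule,

$$\max_{|\lambda'-\lambda|\le1}|\varphi(\lambda')|\le\ell^C\|k\|,\qquad\max_{n<m}|\varphi^{(n)}(\lambda)|\ge e^{-C\Xi}\|k\|.\tag{18}$$

Take a subinterval of $I$ with endpoint $\lambda$ and length $r=|I|e^{-C'\Xi}$. On it, the Taylor polynomial of degree $m-1$ has supremum norm at least $cr^{m-1}e^{-C\Xi}\|k\|$, while the remainder is at most $r^m\ell^C\|k\|$. For $C'$ large, this gives

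$$\max_I|\varphi|\ge|I|^{m-1}e^{-C\Xi}\|k\|.\tag{19}$$

We next show that $\arg\varphi$ varies by at most $C\Xi$ on $I$, using the classical counting of zeros by Jensen's formula. Consider discs centered at $\lambda$. Normalize $\varphi$ so that its maximum modulus on the disc of radius $1/4$ is 1, attained at $\lambda_*$. By (18), $|\varphi|\le e^{C\Xi}$ on the unit disc. Hence $\varphi$ has at most $C\Xi$ zeros in the disc of radius $3/4$.

Divide $\varphi$ by the monic polynomial with these zeros. The quotient $\varphi_1$ satisfies $|\varphi_1|\le e^{C\Xi}$ and $|\varphi_1(\lambda_*)|\ge1$. Harnack's inequality for $C\Xi-\log|\varphi_1|$ gives $|\varphi_1'/\varphi_1|\le C\Xi$ on $I$. Each linear factor contributes at most $\pi$ to the variation of the argument, which proves the claim.

*Step 3: use of stability.* By (5), for each $\lambda'\in I$ the function

$$\Phi(s)=\int_\lambda^{\lambda'}\frac{\partial_t\Delta(s,t)}{\Delta(s,t)}\,\mathrm dt$$

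is holomorphic in $\mathbb C_+$. Step 2 gives $|\operatorname{Im}\Phi|\le C\Xi$. By (17) and the mean value property, $\operatorname{Im}\Phi=o(\ell)$, locally uniformly in $\zeta$ and uniformly in $\lambda'$. Interior gradient estimates and the Cauchy–Riemann equations then show that $\operatorname{Re}\Phi$ has oscillation $o(\ell)$ on compact sets. Since $\operatorname{Re}\Phi(s_0)\le0$ and $4s_0/\lambda^2\to1$, we get

$$\max_I|\Delta(s,\cdot)|\le e^{o(\ell)}|\Delta(s,\lambda)|.$$

Combining this with (19),

$$\ell^{-1}\log|X_j|\le(m-1)\theta-h_j+C\Xi/\ell+o(1).$$

The left side is subharmonic and $h_j$ is continuous. Averaging over small discs and using (17) removes the term $C\Xi/\ell$.

Finally, map $\mathbb C_+$ conformally onto the unit disc. Apply the Poisson inequality on the circle of radius $r<1$, with $h_j$ replaced by $\min(h_j,R)$. Let $\ell\to\infty$, then $r\to1$, then $R\to\infty$. This replaces $h_j$ by $\mathcal Ph_j$ and proves (16). ∎

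### D. Optimality assessment

**Theorem 2.** *For $i\in\{1,2\}$ and every $\mu\in\mathbb R$,*

$$\limsup_{\lambda\to+\infty}\frac{\log\varepsilon_i(\lambda)}{\sqrt\lambda}\le-\kappa .$$

*The quotient converges to $-\kappa$ along any sequence $\lambda\to+\infty$ with $\log(1/\varpi)=o(\sqrt\lambda)$.*

**Proof.** The second claim follows from the first and Theorem 1. Suppose that the first fails. Lemmas 1 and 3 then provide $\theta\in(0,\kappa)$, a sequence $\lambda\to+\infty$, and holomorphic functions such that

$$X_0D_0+X_iD_i=1,\qquad|X_i|\le e^{\ell(\theta-V_a+o(1))}.\tag{20}$$

We build a contour integral that (20) forces to be small, and show that its residues forbid this.

*Step 1: moving the poles to an arithmetic progression.* From (4) and $\sin^2(a+b)=\sin^2a+\sin^2b+2\sin a\sin b\cos(a+b)$, we obtain

$$p^2q^2D_1D_2=\sin^2p-(\lambda+2\sqrt s\cos p)D_0 .$$

Let $G=p^2q^2D_{3-i}/D_0$. Multiplying the identity in (20) by $G$ shows that $X_i\sin^2p/D_0-G$ is holomorphic in $\mathbb C_+$. Therefore

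$$Q=\frac{X_i}{D_0}-\frac G{\sin^2p}$$

has poles only where $p\in\pi\mathbb Z$, and they have order at most two. We use $p$ as a conformal coordinate on $\mathbb C_+$. The points $p=j\pi$, $j\in\mathbb Z$, with $0<\zeta<2$ are called *nodes*. At a node, $\sin b=\pm\sin a$.

A node is *exceptional* if $|\sin a|<\ell^{-3}$. In that case $\lambda/\pi^2=n^2+(j-n)^2+O(\ell^{-2})$ for some integer $n$. An integer $k$ has $O(k^{1/4})$ representations as a sum of two squares [17, Thm. 338], so there are $O(\ell^{1/2})$ exceptional nodes.

Let $\Omega(p)$ be the product of $(p-j\pi)^2$ over the exceptional nodes. Then $|\Omega|+|\Omega'|\le e^{o(\ell)}$ on compact sets of $\zeta$, and $|\Omega|\ge1$ at the other nodes. Let $j_*\pi$ be the largest nonexceptional node not exceeding $\sqrt2\ell-1$. It equals $\sqrt2\ell+O(\ell^{1/2})$, so its coordinate $\zeta$ tends to 1.

*Step 2: two contours.* By Lemma 2, we can fix a small $x_0>0$ and a large $x_1$ such that $V_q-h_q<(\kappa-\theta)/2$ on the boundary $\Gamma$ of the rectangle $(x_0,x_1)\times(-x_1,x_1)$ in the $\zeta$-plane.

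Near $\zeta=1$, put $v=\sqrt{1-\sqrt\zeta}$. Then $\operatorname{Re}v^2=|v|^2-2h_q^2$, and

$$V-h_q/2=\kappa-2V'(1)|v|^2+4V'(1)h_q^2-h_q/2+O(|v|^4).$$

Since $V'>0$ on $(0,\infty)$, there is a small $r>0$ such that

$$V-h_q/2\le\kappa-c|\zeta-1|\qquad\text{on }\{|\zeta-1|\le2r\}\cup[x_0/2,1].\tag{21}$$

Let $\gamma$ be the boundary of the union of the disc $|\zeta-1|<r$ and the rectangle $(x_0,1)\times(-r',r')$. For $r'$ small, (21) gives $\max_\gamma(V-h_q/2)<\kappa$.

Both contours cross the real axis at right angles, away from $\zeta=0$ and $\zeta=1$. Near these crossings, the zeros of $\sin a$, $\sin b$ and $\sin p$ are real, and the derivatives of $a,b,p$ with respect to $\zeta$ have modulus comparable to $\ell$. A common real translation of size at most $1/\ell$ therefore keeps both contours at distance at least $c/\ell$ from these zeros. After this translation,

$$|\sin v|\ge ce^{\ell h_v}\qquad\text{on }\gamma\cup\Gamma,\quad v=a,b,p.\tag{22}$$

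The zeros of $D_0$ in $\mathbb C_+$ lie in $0<\zeta\le1$, so the two contours enclose the same ones.

*Step 3: the integral is small.* Let $E$ be holomorphic in $\mathbb C_+$ with $|E|=e^{\ell V}$. For $t\in\mathbb C$, define

$$\Sigma(t)=\frac1{2\pi\mathrm i}\oint_\gamma E\,\Omega\,Q\,e^{t(p-j_*\pi)}\,\mathrm dp .$$

We move the term containing $X_i/D_0$ to $\Gamma$. By (6), (20) and (22),

$$\Big|\frac{EX_i}{D_0}\Big|\le e^{\ell(\theta+V_q-h_q+o(1))}\ \text{ on }\Gamma,\qquad\Big|\frac{EG}{\sin^2p}\Big|\le\ell^Ce^{\ell(V-h_q/2)}\ \text{ on }\gamma,$$

where we used $h_a-h_q-2h_p\le-h_q/2$. Both exponents stay strictly below $\kappa$. Hence there is $t_0>0$ such that, for large $\ell$,

$$|\Sigma(t)|\le e^{(\kappa-c)\ell},\qquad|t|\le t_0.\tag{23}$$

*Step 4: the residues.* The factor $\Omega$ removes the exceptional poles. At the other nodes, $D_0\ne0$. The residue theorem gives

$$\Sigma(t)=-\sum_j(\rho_jt+\tilde\rho_j)e^{\pi t(j-j_*)},\qquad\rho_j=(E\Omega G)(j\pi),\quad\tilde\rho_j=\partial_p(E\Omega G)(j\pi),\tag{24}$$

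where the sum runs over the $O(\ell)$ nonexceptional nodes inside $\gamma$.

At such a node, $h_a=h_q/2$ and $|\sin a|=|\sin b|\ge c\ell^{-3}e^{\ell h_q/2}$. Thus $|D_0|\ge\ell^{-C}e^{\ell h_q}$. On the disc $|p-j\pi|\le1/\ell$, the quantity $q^2=2\lambda-p^2$ varies by $O(1)$, so the bounds (6) vary by a bounded factor. Cauchy's estimate for $D_0$ and $D_{3-i}$ then gives $|G|+|\partial_pG|\le\ell^Ce^{-\ell h_q/2}$ at the node. Since $\partial_pE/E=O(1)$, we deduce from (21) that

$$|\rho_j|+|\tilde\rho_j|\le e^{\kappa\ell+o(\ell)-c|j-j_*|}.\tag{25}$$

At $p=j_*\pi$, the numbers $a,b,p,q$ are real and at least 1. By (4), $|G|$ equals $pq|a\pm b|/|\sin a|$, multiplied by $ab$ if $i=2$. Hence $|G|\ge1$, and

$$|\rho_{j_*}|\ge e^{\kappa\ell-o(\ell)}.\tag{26}$$

By (25), $|\Sigma|\le e^{\kappa\ell+o(\ell)}$ on a fixed rectangle $|\operatorname{Re}t|\le c$, $|\operatorname{Im}t|\le5$. Together with (23), the two-constants theorem gives $|\Sigma|\le e^{(\kappa-c')\ell}$ on the segment $[0,4\mathrm i]$, for some $c'>0$. But (24) implies

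$$\int_0^2\big[\Sigma(\mathrm ix)-\Sigma(\mathrm ix+2\mathrm i)\big]\mathrm dx=4\mathrm i\rho_{j_*},$$

which contradicts (26). ∎

**Remark 1.** Since $\Lambda\subset\pi^2\mathbb Z$, the set where $\varpi<\lambda^{-2}$ has finite Lebesgue measure. Outside it, $\varepsilon_i(\lambda)=e^{-(\kappa+o(1))\sqrt\lambda}$ for $i=1,2$. In particular, the margin is exponentially small even midway between consecutive critical values.

**Remark 2.** The usual interpolation argument evaluates (20) at the largest unstable eigenvalue. It gives only $\theta\ge V_a(1)$. The contour argument supplies the second term $V_q(1)$ of $\kappa$.

## III. The case of two inputs and two outputs

Scheme 3 was introduced in [6] to handle the double eigenvalues. It does not remove the exponential sensitivity to $\lambda$.

**Theorem 3.** *For every fixed $\xi\in[0,1)$ and $\mu\in\mathbb R$,*

$$\limsup_{\lambda\to+\infty}\frac{\log\varepsilon_3(\lambda)}{\sqrt\lambda}\le-\frac15\sqrt{\frac{\sqrt2-1}2}.$$

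*The lower limit is at least $-\kappa$ along any sequence $\lambda\to+\infty$ with $\log(1/\varpi)=o(\sqrt\lambda)$.*

**Proof.** The second claim follows from $\varepsilon_3\ge\varepsilon_1$ and Theorem 1. If the first fails, Lemmas 1 and 3 give (16) with $m=6$ and some $\theta<V_a(1)/5$.

We evaluate (16) at the largest $p\in(2\pi/d)\mathbb Z$ not exceeding $\sqrt2\ell-1$. There $\zeta<1$ is real and tends to 1, and

$$D_5=\frac{2\sin(dp/2)\sin(dq/2)}{pq}=0 .$$

If $\xi=0$, we also have $D_4=S_p=0$. Every remaining index satisfies $h_j\ge h_a$ on $\overline{\mathbb C_+}$, hence $\mathcal Ph_j\ge V_a$. All the $h_j$ vanish at the selected point, so $|D_j|\le\ell^C$ there by (15). It follows that

$$1\le e^{\ell(5\theta-V_a(1)+o(1))},$$

which is impossible for large $\ell$. ∎

## IV. Numerical illustration

We evaluate the constants. Let $\alpha_\pm=\sqrt{(\sqrt2\pm1)/2}$. The factorization $1+4x^2-4x^4=4(\alpha_+^2-x^2)(\alpha_-^2+x^2)$ gives

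$$\kappa=\alpha_-+\frac1\pi\Big(\alpha_+\log\frac{\alpha_++1}{\alpha_+-1}+2\alpha_-\arctan\frac1{\alpha_-}-2\sqrt2\log(1+\sqrt2)\Big).$$

The two terms are $V_a(1)\approx0.455$ and $V_q(1)\approx0.607$. To leading exponential order, each additional unstable mode therefore divides the optimal margin of schemes 1 and 2 by $e^{\pi\kappa}\approx28$. Equivalently, it requires about 4.8 more binary digits of $\lambda$. The upper bound in Theorem 3 has exponent about $0.091$. These figures are asymptotic and do not estimate the margin at a given $\lambda$.

## V. Conclusion

We have determined the exponential rate of the best margin on the anti-diffusion coefficient for the two single-input single-output schemes of [6], among smooth finite-dimensional time-invariant controllers. When $\operatorname{dist}(\lambda,\Lambda)\ge e^{-o(\sqrt\lambda)}$, the architecture of [6] already reaches this rate with suitable gains and order. For two inputs and two outputs, we have proved exponential smallness at every fixed sensor location, but the upper and lower exponents do not match. Sensor locations that vary with $\lambda$, time-varying controllers and nonsmooth controllers are not covered.
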